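# How Much Randomness Does a Positive Distribution Shift Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Positive distribution shift (Medvedev et al., 2026) makes hard classes tractable by training on a distribution other than the target. That distribution is either fixed (D-DS-PAC) or drawn at random (R-DS-PAC). We ask how many random bits the draw needs. For agnostic learning, the answer is the size of the shift. For every class and target distribution, $b$ random bits and a density ratio of $2^b$ are interchangeable, up to an additive logarithmic term in $b$. Either can be removed at a cost polynomial in $2^b$. Hence a fixed training distribution, even one that cannot be sampled efficiently, is worth exactly a polynomial advice string. Under label noise the answer is zero: D-DS-PAC and R-DS-PAC coincide, which settles a question of Medvedev et al. For agnostic $k$-juntas we achieve time $\mathrm{poly}(d/\epsilon)(2d/b)^{O(k)}$ with $b$ bits, and match the order of the exponent with a statistical query lower bound. Agnostic parities need almost exactly $d$ bits.

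## 1 Introduction

Suppose we need a predictor that is accurate on a target distribution $\mathcal D$ over $\mathcal X=\{\pm1\}^d$. We may collect the training data from any distribution, with labels given by the same unknown rule. Medvedev et al. (2026) showed that this freedom makes noisy parities and juntas tractable. They defined two models in which the training distribution does not depend on the labeling rule. In D-DS-PAC it is fixed, and in R-DS-PAC it is drawn once from a meta-distribution. Whether the second model is stronger is the one relation their hierarchy leaves undecided.

The models differ in what is kept secret. A worst-case labeling rule can be tailored to the meta-distribution, but not to the outcome of the draw. This suggests treating the randomness of the draw as a resource:

> *How many random bits must go into the choice of training distribution for the shift to help?*

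We count only these bits. The sampling of examples and the learner's own coins are free. Our main result identifies this resource with another one: the distance of the training distribution from the target.

We identify a labeling rule with its mean $f(x)=\mathbb E[y\mid x]\in[-1,1]$. We write $L_{\mathcal D,f}(h)$ for the error of $h$, and $L_{\mathcal D,f}(\mathcal H)$ for the least error in a class $\mathcal H$. The uniform distribution is $\mathcal U$.

**Definition 1.1 (Design).** A *learner of size $T$* is a Boolean circuit $A$ with at most $T$ nodes, inputs included. It reads $m$ labeled examples $S$, a test point $x$ and random bits, and outputs a label $A(S,x)$. We assume $T\ge\max(d,m+2)$. A *design of cost $T$* is a distribution $\mathcal M$ over pairs $(Q,A)$ of a training distribution and a learner of size $T$. It *$\epsilon$-learns* $\mathcal H$ under $\mathcal D$ if, for every $f$,
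$$\mathbb E_{(Q,A)\sim\mathcal M}\ \mathbb E_{S\sim(Q,f)^m}\big[L_{\mathcal D,f}(A(S,\cdot))\big]\le L_{\mathcal D,f}(\mathcal H)+\epsilon .$$
It uses *$b$ random bits* if it is supported on at most $2^b$ pairs. It has *shift size $t$* if every $Q$ in its support satisfies $Q(x)\le2^t\mathcal D(x)$ for all $x$.

Letting $A$ vary with $Q$ adds no power, because the description of $A$ can be written into the training distribution (Lemma B.1). Polynomial-time R-DS-PAC learning under $\mathcal D$ therefore means a design of cost $\mathrm{poly}(d/\epsilon)$, and D-DS-PAC is the case $b=0$.

**Labels and conventions.** Definition 1.1 is *agnostic*, since $f$ is arbitrary. Under *label noise*, the labels are those of some $h\in\mathcal H$, each flipped independently with probability at most $\eta<1/2$. Hypotheses must be efficiently evaluable. The training distribution may depend on $\epsilon$, as in the construction behind Theorem 5.3 of Medvedev et al. This only strengthens our negative results, and Theorem 4.1 does not need it.

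## 2 Warm-Up: A Known Shift Is Easy to Spoil

Medvedev et al. learn noisy parities from an equal mixture of $\mathcal U$ and a product distribution concentrated near the all-ones point. Replace the labels within Hamming distance $d/4$ of that point by coin flips. This changes the test problem on a set of measure at most $e^{-d/8}$. Yet the biased half of the data now says essentially nothing about the parity, and the learner is back to uniform examples. Centering the biased component at a random point defeats this attack, at a price of $d$ bits.

The example leaves two possibilities open. First, a fixed distribution might help while being too spread out to spoil. Rejection sampling does not rule this out, because the density may be hard to compute. Second, a mild shift might need far fewer than $d$ bits. Standard derandomization does not show this, because a union bound over all $2^{2^d}$ labelings already costs $d$ bits. We show that the first possibility yields only advice, and that the second always occurs.

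The closest earlier result is that of Feldman (2009): membership queries do not help *distribution-free* agnostic learners. His reduction runs the learner on the empirical distribution of a sample. It does not apply when the training distribution is tailored to $\mathcal D$, and he shows that queries can help under $\mathcal U$ if one-way functions exist. Our results hold for each $\mathcal D$ separately. Appendix A discusses further related work.

## 3 Random Bits and Shift Size Are the Same Resource

In this section $\mathcal H$ and $\mathcal D$ are arbitrary, and no hardness assumption is made.

**Theorem 3.1 (Random Bits Equal Shift Size).** Let $\mathcal M$ be a design of cost $T$ that $\epsilon$-learns $\mathcal H$ under $\mathcal D$.

1. If $\mathcal M$ uses $b$ random bits, then $\mathcal H$ is $3\epsilon$-learned by a design of cost $\mathrm{poly}(T/\epsilon)$ and shift size $b+\log_2(4T/\epsilon^2)$.
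2. If $\mathcal M$ has shift size $t\le\infty$, then $\mathcal H$ is $5\epsilon$-learned by the uniform distribution on a list of $2^b$ pairs of $\mathcal M$, where $b=\min(t,d)+O(\log(T/\epsilon))$.

Part 2 leaves the learners unchanged. If the original design trains a network by finite-precision SGD, so does the new one. The proof shows that, to a learner of size $T$, every labeling rule looks like one determined by only $2^t\,\mathrm{poly}(T/\epsilon)$ entries of the list. A sample compression argument then replaces the union bound over labelings.

**Theorem 3.2 (A Shift of Size $t$ Can Be Removed at Cost $2^{O(t)}$).** If a design of cost $T$ and shift size $t$ $\epsilon$-learns $\mathcal H$ under $\mathcal D$, then a single learner of size $\mathrm{poly}(2^tT/\epsilon)$, trained on $\mathcal D$ itself, $8\epsilon$-learns $\mathcal H$.

When $f$ is a small circuit, one can replace each density by an efficient one that no small circuit distinguishes from it (Trevisan et al., 2009). An arbitrary $f$ may correlate with exactly what this replacement discards. We therefore construct efficient densities with a stronger property. Every labeling of the simulated data looks like *some other* labeling of the true training data, with almost the same optimal error.

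**Corollary 3.3 (Agnostic D-DS-PAC Is PAC With Advice).** A class is agnostically D-DS-PAC learnable under $\mathcal D$ in polynomial time if and only if circuits of size $\mathrm{poly}(d/\epsilon)$ learn it agnostically from examples drawn from $\mathcal D$. The same holds for meta-distributions with polynomial support.

Every agnostic hardness result against polynomial-size circuits thus extends to all fixed training distributions. The proofs for this section are in Appendix C.

## 4 Under Label Noise, No Randomness Is Needed

Bounded noise cannot erase the labels of a region. This changes the answer completely.

**Theorem 4.1 (R-DS-PAC $\to$ D-DS-PAC Under Label Noise).** Let $\log|\mathcal H|\le\mathrm{poly}(d)$. Suppose $\mathcal H$ is R-DS-PAC learnable under $\mathcal D$ in polynomial time from noiseless labels. Then it is D-DS-PAC learnable under $\mathcal D$ with label noise, in time $\mathrm{poly}(d,1/\epsilon,1/(1-2\eta))$. One training distribution serves all $\epsilon$ and $\eta$.

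The size condition is automatic if $\mathcal H$ is learnable under every $\mathcal D$, as the original definitions require. Indeed, $m$ one-bit labels can only suffice when the VC dimension is $O(m)$, and Sauer's lemma then bounds $|\mathcal H|$. The proof of the theorem, in Appendix D, follows the method of Adleman (1978) and Newman (1991).

## 5 What Random Bits Buy for Juntas and Parities

We now take $\mathcal D=\mathcal U$ and return to agnostic labels. The proofs are in Appendix E.

**Juntas.** By Theorem 3.1, it is enough to find a small shift, however many random bits it uses.

**Theorem 5.1 (Agnostic Juntas With $b$ Random Bits).** There is a constant $C$ such that, whenever $C(k\log d+\log(1/\epsilon))\le b\le d$, the $k$-juntas are $\epsilon$-learned by a design with $b$ random bits and cost $\mathrm{poly}(d/\epsilon)\,(2d/b)^{O(k)}$.

A *statistical query (SQ) learner* knows $Q$ and has unlimited computation. It sees the data only through $q$ adaptive queries $\phi:\mathcal X\times\{\pm1\}\to[-1,1]$, each answered to within $\tau$ of $\mathbb E_{(Q,f)}\phi$.

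**Theorem 5.2 (An SQ Lower Bound for Every Design).** Let $\binom dk\ge25$. If a design with $b$ random bits and SQ learners $0.1$-learns the $k$-sparse parities, then
$$\frac q{\tau^2}\ \ge\ \frac12\max\left\{\left(\frac d{e(k+2b+5)}\right)^k,\ \frac{\binom dk}{10\cdot2^b}\right\}.$$
The same bound holds for designs of shift size $b$, even with noiseless labels.

For $\log d$-juntas, any constant fraction of $d$ bits thus gives polynomial time, while $o(d)$ bits do not suffice for SQ learners.

**Parities.** Fix $\eta\in(0,1/2)$. Let $G\in\mathbb F_2^{\mathrm{poly}(n)\times n}$ and $s\in\mathbb F_2^n$ be uniform, and let $\xi$ have independent Bernoulli($\eta$) entries. The *LPN assumption* says that polynomial-size circuits given $G$ distinguish $Gs+\xi$ from a uniform vector only with advantage $o(1)$. The stronger assumption *with preprocessing* lets the circuit be chosen after $G$.

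**Theorem 5.3 (Agnostic Parities Need About $d$ Random Bits).** Parities on $d$ bits are $\epsilon$-learned at cost $\mathrm{poly}(d/\epsilon)$ with $d+O(\log(d/\epsilon))$ random bits. Conversely, for $\epsilon=(1-2\eta)/96$:

1. SQ learners with $q,1/\tau\le\mathrm{poly}(d)$ need $d-O(\log d)$ bits.
2. Under LPN, $O(\log d)$ bits do not suffice at polynomial cost. In particular, agnostic R-DS-PAC is strictly stronger than agnostic D-DS-PAC under $\mathcal U$.
3. Under LPN with preprocessing, $d-d^\alpha$ bits do not suffice at polynomial cost, for any constant $\alpha\in(0,1)$.

## 6 Summary and Open Questions

When labels are arbitrary, a useful shift of $t$ bits has to be protected by about $t$ secret bits, and that many always suffice. For polynomial-time learning under a given target distribution,
$$\text{label noise: }\ \text{D-DS-PAC}=\text{R-DS-PAC},$$
$$\text{agnostic: }\ \text{PAC/poly}=\text{D-DS-PAC}\subsetneq\text{R-DS-PAC}.$$
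The first line is for $\log|\mathcal H|\le\mathrm{poly}(d)$, and the strict inclusion assumes LPN. Three questions remain.

- *Can the list in Theorem 3.1 be found efficiently?* Our proof gives only existence, and the list may be exponentially long.
- *Do the two agnostic models differ when a class must be learned under every $\mathcal D$?* Corollary 3.3 covers this case, but our separation is only for $\mathcal U$.
- *Does Theorem 4.1 hold when the learner must remain SGD?* Our proof replaces the learner.

## A Additional Related Work

**Helpful distributions.** Cornacchia et al. (2025) learn juntas under randomly biased inputs. Tsilivis et al. (2026) interpret mixtures of reasoning traces as a positive shift. Arpe and Mossel (2008) learn juntas agnostically from random walks. We know of no earlier work that measures the randomness a helpful training distribution requires.

**Queries in agnostic learning.** Diakonikolas et al. (2024) obtain speedups from queries under the Gaussian distribution. Lange and Qiao (2025) limit such speedups for testable learners, which must also behave correctly under other marginals. Our limits come instead from bounding the secrecy of the training distribution.

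**Simulation and covering.** The iterations in Appendix C follow the boosting proof of the regularity lemma of Trevisan et al. (2009). Tests that depend on the current approximation are familiar from multicalibration (Hébert-Johnson et al., 2018). The compression argument is that of Littlestone and Warmuth (1986), with whole training distributions in the role of sample points. Part 2 of Theorem 3.1 resembles soft covering (Wyner, 1975). Applied to an entire sample, whose density ratio can be $2^{mt}$, soft covering would cost about $mt$ bits. The bound on the learner's size is what lets us pay only $t$.

## B Two Lemmas

The first is a variant of Lemma B.1 of Medvedev et al. (2026).

**Lemma B.1 (Writing Advice Into a Distribution).** For every $Q$, every $\lambda\in(0,1)$ and every $a\in\{0,1\}^\ell$ with $\ell<2^d$, there is a $Q'$ within total variation $\lambda$ of $Q$ with the following property. A fixed algorithm, given $\ell$ and $\lambda$, recovers $a$ with probability $1-\epsilon$ from samples of $Q'$ in time $\mathrm{poly}(d,\ell,1/\lambda,\log(1/\epsilon))$.

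*Proof.* Let $\kappa=\lambda/(2\ell)$ and fix distinct points $z_0,\dots,z_\ell$. Start from $(1-\lambda)Q$. For each $i\ge1$, add mass less than $2\kappa$ at $z_i$, so that its total mass is $\kappa$ times an integer of parity $a_i$. Put the remaining mass on $z_0$. Estimating each mass to within $\kappa/3$ reveals $a$. ∎

Let $a$ describe $A$, and take $\lambda=\epsilon/T$. A fixed algorithm can decode $A$ and run it on $m$ fresh examples, at an additional error of at most $2\epsilon$. If $\ell\ge2^d$, the domain has polynomial size and we can instead estimate $f$ pointwise. This justifies the identification made after Definition 1.1.

Let $\mathcal C$ consist of the functions $\mathcal X\to\{\pm1\}$ computed by circuits with at most $T$ nodes, constants allowed, together with their negations. Then $\ln|\mathcal C|=O(T\log T)$. For a signed measure $\nu$ put
$$\|\nu\|=\max_{c\in\mathcal C}\sum_x\nu(x)c(x)\le\|\nu\|_1 .$$
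Define
$$\mathrm{cor}_A(Q,f;g)=\mathbb E_{S\sim(Q,f)^m,\,x\sim\mathcal D}[g(x)A(S,x)],\qquad \mathrm{opt}(f)=\max_{h\in\mathcal H}\mathbb E_{\mathcal D}[fh].$$
A design $\epsilon$-learns exactly when $\mathbb E_{\mathcal M}\,\mathrm{cor}_A(Q,f;f)\ge\mathrm{opt}(f)-2\epsilon$ for all $f$.

**Lemma B.2 (What a Learner Can See).**

(a) For every learner of size $T$,
$$|\mathrm{cor}_A(Q,f;g)-\mathrm{cor}_A(Q',f';g')|\le m\big(\|Q-Q'\|+\|Qf-Q'f'\|\big)+\|\mathcal D(g-g')\|.$$

(b) If some design of cost $T$ $\epsilon$-learns $\mathcal H$, then $|\mathrm{opt}(f)-\mathrm{opt}(g)|\le\|\mathcal D(f-g)\|+4\epsilon$.

*Proof.* (a) Replace the examples one at a time. With all other inputs fixed, the output on the example $(x,y)$ is $c_y(x)$ for some $c_+,c_-\in\mathcal C$. Its mean is
$$\tfrac12\sum_xQ(c_++c_-)+\tfrac12\sum_xQf(c_+-c_-),$$
which changes by at most $\|Q-Q'\|+\|Qf-Q'f'\|$. Finally replace $g$ by $g'$, using that $A(S,\cdot)\in\mathcal C$ once $S$ and the coins are fixed.

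(b) Let $h\in\mathcal H$. The guarantee for the rule $h$ gives a $c\in\mathcal C$ with $\Pr_{\mathcal D}[c\ne h]\le\epsilon$. Hence $|\mathbb E_{\mathcal D}[(f-g)h]|\le|\mathbb E_{\mathcal D}[(f-g)c]|+4\epsilon$. ∎

## C Proofs for Random Bits and Shift Size

### C.1 Proof of Theorem 3.1, part 1

**Erasing the heavy region.** Let the pairs be $(Q_j,A_j)$ for $j\le2^b$, and set
$$B=\{x:\ Q_j(x)>2^b\mathcal D(x)/\epsilon\text{ for some }j\}.$$
Each $j$ contributes $\mathcal D$-mass at most $\epsilon2^{-b}$, so $\mathcal D(B)\le\epsilon$. For a rule $f$, let $f^\circ=f\mathbf 1_{B^c}$, which has fair random labels on $B$. Apply the guarantee to $f^\circ$. Changing the test rule from $f^\circ$ to $f$ changes each correlation, and the optimum, by at most $\epsilon$. Therefore
$$\mathbb E_j\,\mathrm{cor}_{A_j}(Q_j,f^\circ;f)\ge\mathrm{opt}(f)-4\epsilon.\tag{1}$$

**Simulating the erased examples.** Let $\delta=\epsilon/(4T)$. If $Q_j(B^c)\ge\delta$, let $Q_j'=Q_j(\cdot\mid B^c)$. Otherwise let $Q'_j=\mathcal D$. In both cases $Q'_j\le2^b\mathcal D/(\epsilon\delta)$, which is the claimed shift size.

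Draw $O(\delta^{-2}\ln|\mathcal C|)$ points from $Q_j$, their number a power of two, and replace those outside $B$ by blanks. Let $P_j$ be the empirical measure of this list restricted to $B$, and let $\beta_j$ be the fraction of blanks. By Hoeffding's inequality and a union bound, we can fix a list with $\|P_j-Q_j\mathbf 1_B\|\le\delta$. The constant function then gives $|\beta_j-Q_j(B^c)|\le\delta$. In both cases above it follows that
$$\|\beta_jQ_j'-Q_j\mathbf 1_{B^c}\|_1\le3\delta .$$

The new learner stores the list and trains on $Q_j'$. To produce an example for $A_j$, it picks a random entry. It gives a stored point a fair random label, and replaces a blank by a fresh training example. Its size is $\mathrm{poly}(T/\epsilon)$.

The simulated example has marginal $P_j+\beta_jQ'_j$ and signed label measure $\beta_jQ'_jf$. In the norm $\|\cdot\|$, these are within $4\delta$ of $Q_j$ and within $3\delta$ of $Q_jf^\circ$, for every $f$. By Lemma B.2(a), we lose at most $7m\delta\le2\epsilon$ in (1). The correlation is thus at least $\mathrm{opt}(f)-6\epsilon$. ∎

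### C.2 Proof of Theorem 3.1, part 2

Let $K=2^{\min(t,d)}$. Take $\mu=\mathcal D$ if $t\le d$, and $\mu=\mathcal U$ otherwise. Draw $(Q_j,A_j)$, $j=1,\dots,N$, independently from $\mathcal M$, and put $Q_0=\mathcal D$. The densities $w_j=Q_j/\mu$, set to zero off the support of $\mu$, satisfy $w_j\le K$ and $\mathbb E_\mu w_j^2\le K$. Let $\delta=\epsilon/T$ and $L=\lceil K/\delta^2\rceil$.

**Compressing a labeling rule.** Given $f$, start from $g=0$. While some $j\in\{0,\dots,N\}$ and $c\in\mathcal C$ satisfy $\mathbb E_\mu[w_jc(f-g)]>\delta$, update
$$g\leftarrow\mathrm{clip}_{[-1,1]}\big(g+(\delta/K)\,w_jc\big).$$
Clipping does not increase the distance to $f$. So each update lowers $\mathbb E_\mu(f-g)^2$ by at least $2\delta^2/K-\delta^2/K$. This quantity starts at no more than $1$. After at most $L$ updates, therefore,
$$\|Q_j(f-g)\|\le\delta\qquad\text{for }j=0,\dots,N.\tag{2}$$
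The final function $g=g_\sigma$ is determined by the sequence $\sigma$ of pairs $(j,c)$ used, and by the distributions $Q_j$ whose indices occur in $\sigma$. There are at most $((N+2)|\mathcal C|)^L$ such sequences.

**One list works for all compressed rules.** Fix $\sigma$ and condition on the pairs whose indices occur in it. Then $g_\sigma$ is a fixed labeling rule. For the other indices $j\ge1$, the values $\mathrm{cor}_{A_j}(Q_j,g_\sigma;g_\sigma)$ are i.i.d. in $[-1,1]$, with mean at least $\mathrm{opt}(g_\sigma)-2\epsilon$.

Suppose $N\ge2L/\epsilon$, so that there are at least $N/2$ such indices. By Hoeffding's inequality, their average falls below $\mathrm{opt}(g_\sigma)-3\epsilon$ with probability at most $e^{-N\epsilon^2/4}$. Including the at most $L$ remaining indices lowers the average by at most $2L/N\le\epsilon$.

Since $\ln K\le T$, there is a power of two $N=K(T/\epsilon)^{O(1)}$ with $N\ge2L/\epsilon$ and $N\epsilon^2/4>L\ln((N+2)|\mathcal C|)$. By a union bound, some list satisfies
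$$\frac1N\sum_{j=1}^N\mathrm{cor}_{A_j}(Q_j,g_\sigma;g_\sigma)\ge\mathrm{opt}(g_\sigma)-4\epsilon\qquad\text{for every }\sigma.$$

**Returning to $f$.** Fix this list. For any $f$, choose $\sigma$ satisfying (2). Both parts of Lemma B.2 give
$$\frac1N\sum_{j=1}^N\mathrm{cor}_{A_j}(Q_j,f;f)\ge\mathrm{opt}(f)-8\epsilon-(m+2)\delta\ge\mathrm{opt}(f)-9\epsilon.\qquad∎$$

### C.3 Proof of Theorem 3.2

**Lemma C.1 (Efficient Densities for Arbitrary Labels).** Let $K$ and $1/\delta$ be powers of two. Let $w_1,\dots,w_N:\mathcal X\to[0,K]$ have mean $1$ under $\mathcal D$. There are $v_1,\dots,v_N:\mathcal X\to[0,K]$, computed by a circuit of size $\mathrm{poly}(N,K,T,1/\delta)$, such that, with $v_0=w_0=1$:

(a) $\|\mathcal D(v_j-w_j)\|\le\delta$ for all $j$;

(b) for every rule $f$ there is a rule $g$ with $\|\mathcal D(v_jf-w_jg)\|\le\delta$ for all $j=0,\dots,N$.

*Proof.* Expectations are over $\mathcal D$. View $v$ and $w$ as maps into $\mathbb R^{N+1}$, with standard basis $e_0,\dots,e_N$. Let $\mathcal K$ be the convex hull of the maps $x\mapsto c(x)e_j$, for $c\in\mathcal C$ and $0\le j\le N$. We will achieve (a) together with
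$$\mathbb E|\langle u,v\rangle|\le\mathbb E|\langle u,w\rangle|+\delta\qquad\text{for all }u\in\mathcal K.\tag{3}$$

**Why (3) implies (b).** Fix $f$, and consider the payoff $\mathbb E[f\langle u,v\rangle-g\langle u,w\rangle]$. It is affine in each of $u\in\mathcal K$ and $g\in[-1,1]^{\mathcal X}$. For each $u$, the choice $g=\mathrm{sign}\langle u,w\rangle$ makes it at most $\delta$, by (3). By the minimax theorem, a single $g$ makes it at most $\delta$ for all $u$. Taking $u=ce_j$ gives (b).

**A violation gives an efficient direction.** Suppose $v$ takes values in $[0,K]^{N+1}$, has $v_0=1$, and violates (a) or (3). We find a map $p$ with $\|p(x)\|_2\le1$ everywhere and $\mathbb E\langle p,v-w\rangle>\delta/2$.

If (a) fails, take the violating $p=ce_j$. If (3) fails at $u$, let $\hat u$ be the average of $s=16K^2/\delta^2$ independent draws from the mixture defining $u$. At each $x$, both $\langle\hat u,v\rangle$ and $\langle\hat u,w\rangle$ are unbiased, with standard deviation at most $K/\sqrt s=\delta/4$. So some $\hat u$ satisfies
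$$\mathbb E|\langle\hat u,v\rangle|-\mathbb E|\langle\hat u,w\rangle|>\delta/2.$$
Take $p=\mathrm{sign}(\langle\hat u,v\rangle)\,\hat u$. Then $\mathbb E\langle p,v-w\rangle$ is at least this difference.

**Iterating.** Start from $v_j=0$ for $j\ge1$. While there is a violation, update $v_j\leftarrow\mathrm{clip}_{[0,K]}(v_j-\delta p_j/2)$ for all $j\ge1$. The potential $\mathbb E\|v-w\|_2^2$ starts at no more than $NK$. Since $v_0=w_0$, each update lowers it by at least $\delta^2/2-\delta^2/4$. Hence there are at most $4NK/\delta^2$ updates.

All values are multiples of $\delta/(2s)$ in $[0,K]$. Each update appends at most $s$ circuits from $\mathcal C$, and some arithmetic on the value $v(x)$ already computed. Sizes therefore add over the updates, and the total is polynomial. ∎

To prove Theorem 3.2, first apply part 2 of Theorem 3.1. This gives a list of $N\le2^t\mathrm{poly}(T/\epsilon)$ pairs that $5\epsilon$-learns. Apply the lemma with $w_j=Q_j/\mathcal D$, $K=2^{\lceil t\rceil}$ and $\epsilon/(8T)<\delta\le\epsilon/(4T)$.

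Let $\tilde Q_j$ be the measure $\mathcal Dv_j$, normalized. By (a), the normalizing constant is within $\delta$ of $1$. For any $f$, with $g$ as in (b),
$$\|\tilde Q_j-Q_j\|\le2\delta,\qquad\|\tilde Q_jf-Q_jg\|\le2\delta,\qquad\|\mathcal D(f-g)\|\le\delta.$$
The guarantee for $g$ and Lemma B.2 now give
$$\frac1N\sum_j\mathrm{cor}_{A_j}(\tilde Q_j,f;f)\ge\mathrm{opt}(g)-10\epsilon-(4m+1)\delta\ge\mathrm{opt}(f)-15\epsilon.$$

The new learner picks $j$ with its own coins. It keeps each example from $(\mathcal D,f)$ with probability $v_j(x)/K$, and runs $A_j$ on the first $m$ examples kept. These have law $(\tilde Q_j,f)$. The expected number of draws needed is at most $2Km$, so $\lceil4Km/\epsilon\rceil$ draws suffice except with probability $\epsilon/2$. The final correlation is at least $\mathrm{opt}(f)-16\epsilon$. ∎

*Proof of Corollary 3.3.* If $b=O(\log(d/\epsilon))$, apply part 1 of Theorem 3.1 and then Theorem 3.2. This gives a polynomial-size learner that trains on $\mathcal D$ and has excess error at most $24\epsilon$. Conversely, Lemma B.1 writes any such learner into a distribution close to $\mathcal D$. ∎

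## D Proof for Label Noise

*Proof of Theorem 4.1.* For $j=1,\dots,d$, consider the given learner at accuracy $2^{-j}$. A *run* consists of the learner's coins and an unlabeled sample from a fresh draw of the meta-distribution. Draw $\lceil4^j\ln(2|\mathcal H|)\rceil$ independent runs.

By Hoeffding's inequality and a union bound, we can fix the runs so that, for every $h\in\mathcal H$, labeling them by $h$ yields hypotheses of average error at most $2\cdot2^{-j}$. Their majority vote has error at most $4\cdot2^{-j}$. Let the string $a_j$ describe these runs, padded to a known length $\ell_j=\mathrm{poly}(d,2^j)$.

**The training distribution.** Let $J=\{j\le d: d\ell_j<2^d\}$. Split mass $1/2$ equally among $\mathcal U$ and, for each $j\in J$, the uniform distribution on the points occurring in $a_j$. Assign each $j\in J$ its own $\ell_j$ fixed points. Write $a_j$ into their masses as in Lemma B.1, with $\kappa=1/(4d\ell_j)$. This adds mass at most $1/2$. Put the rest on a point that carries no advice.

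**The learner.** Given $\epsilon$, let $j=\lceil\log_2(8/\epsilon)\rceil$. If $j\in J$, decode $a_j$. Each point occurring in it has mass at least $1/(2(d+1)\ell_j)$. Its clean label is recovered by a majority over $O(\log(\ell_j/\epsilon)/(1-2\eta)^2)$ occurrences. With polynomially many examples, all of this succeeds with probability at least $1-\epsilon/2$. Execute the runs and output their majority vote.

If $j\notin J$, then $2^d\le\mathrm{poly}(d/\epsilon)$. The uniform component then lets us recover $h$ everywhere in the same way.

In both cases the expected disagreement with $h$ under $\mathcal D$ is at most $\epsilon$. Since $h$ is Bayes optimal, this bounds the excess error. ∎

## E Proofs for Juntas and Parities

### E.1 Proof of Theorem 5.1

We build a design of shift size $t=b/2$ and cost $T=\mathrm{poly}(d/\epsilon)(2d/b)^{O(k)}$. Running it at accuracy $\epsilon/5$ and applying part 2 of Theorem 3.1 leaves $t+O(k\log d+\log(1/\epsilon))\le b$ random bits. The learner combines a sieve in the style of Bshouty and Feldman (2002) with agnostic boosting (Kalai and Kanade, 2009; Feldman, 2010).

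**The training distribution.** Let $\rho=t/(2d)\le1/2$. For $z\in\mathcal X$, let $P_z$ be the product distribution with mean $\rho z$. Then $P_z\le(1+\rho)^d\,\mathcal U\le2^t\,\mathcal U$. Draw uniform centers $z_1,\dots,z_n$, and let $Q$ be the equal mixture of $\mathcal U,P_{z_1},\dots,P_{z_n}$.

The learner knows the centers. For each component $P$, the ratio $P/Q$ is computable and at most $n+1$. So it can estimate bounded expectations under $(P,f)$ to inverse-polynomial accuracy, using fresh examples each time.

**Finding large coefficients.** Let $\theta$ be the largest power of two not exceeding $\epsilon2^{-k}$, and let $\gamma=\theta^2\rho^{2k}$. Given a known $g:\mathcal X\to[-1,1]$, put $r=f-g$. Write $\chi_I$ for the parity on $I\subseteq[d]$, and define
$$a_I(z)=\mathbb E_{x\sim P_z}\Big[r(x)\prod_{i\in I}\frac{x_i-\rho z_i}{1-\rho^2}\Big]=\sum_{R\supseteq I}\hat r(R)\rho^{|R\setminus I|}\chi_{R\setminus I}(z),$$
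$$W(I)=\mathbb E_z\,a_I(z)^2=\sum_{R\supseteq I}\hat r(R)^2\rho^{2|R\setminus I|}.$$
If $|R|\le k$ and $|\hat r(R)|\ge\theta$, then $W(I)\ge\gamma$ for all $I\subseteq R$. Also, the binomial theorem gives $\sum_I(1-\rho^2)^{|I|}W(I)=\mathbb E_{\mathcal U}r^2\le4$. So at most $2^{k+3}/\gamma$ sets of size at most $k$ have $W(I)\ge\gamma/2$.

Grow sets from $\emptyset$ one element at a time, up to size $k$. Estimate each $W(I)$ to within $\gamma/4$ by averaging over the centers, and keep $I$ if the estimate is at least $3\gamma/4$. This keeps at most $2^{k+3}/\gamma$ sets, including every $R$ as above.

**Boosting.** Start from $g=0$. In each round, estimate $\mathbb E_{\mathcal U}[rc]$ to within $\theta/4$, for $c=\mathrm{sign}(g)$ and for every kept parity $c$. If some estimate has magnitude at least $3\theta/4$, update $g\leftarrow\mathrm{clip}_{[-1,1]}(g\pm\theta c/2)$ with the matching sign. This lowers $\mathbb E_{\mathcal U}r^2$ by at least $\theta^2/4$, so there are at most $4/\theta^2$ updates.

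At the end, $|\mathbb E[r\,\mathrm{sign}(g)]|\le\theta$, and $|\hat r(R)|\le\theta$ for all $|R|\le k$. A $k$-junta $h$ has degree at most $k$ and $\sum_R|\hat h(R)|\le2^k$. Hence the output $\mathrm{sign}(g)$ satisfies
$$\mathbb E[f\,\mathrm{sign}(g)]\ge\mathbb E|g|-\theta\ge\mathbb E[gh]-\theta\ge\mathbb E[fh]-3\epsilon/2.$$

**The number of centers.** The possible update sequences generate only $\exp(O(k\log d/\theta^2))$ functions $g$, and $|a_I|\le2^{k+1}$ for $|I|\le k$. By Hoeffding's inequality, $n=\mathrm{poly}(d,2^k,1/\gamma)$ centers approximate $W(I)$ to within $\gamma/8$ for all these $g$ and $I$ at once, except with probability $\epsilon/8$. The estimates from examples can be made to fail with total probability at most $\epsilon/8$ as well. The learner stops if a size bound is exceeded. Failures cost at most $\epsilon/2$ in correlation, and the total cost is as claimed. ∎

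### E.2 Proof of Theorem 5.2

We adapt the argument of Blum et al. (1994). Let $K=10\cdot2^b$, and let $B$ be the set where some $Q$ in the design exceeds $K\,\mathcal U$. As in Appendix C.1, $\mathcal U(B)\le0.1$. For a design of shift size $b$, the set $B$ is empty. Choose a uniform $k$-set $I$ and take $f=\chi_I\mathbf 1_{B^c}$. Then $\mathrm{opt}(f)\ge0.9$, so the design must reach expected correlation $0.7$.

Fix a pair $(Q,A)$ and the learner's coins. Consider the *null run*, in which each query is answered as if the labels were fair coins. For a query $\phi$, the true answer differs from the null answer by $\hat\psi(I)$, where
$$\psi(x)=\frac{Q(x)}{\mathcal U(x)}\,\mathbf 1_{B^c}(x)\,\frac{\phi(x,1)-\phi(x,-1)}2 .$$
Note that $\mathbb E_{\mathcal U}|\psi|\le1$ and $|\psi|\le K$. Parseval's identity gives $\sum_I\hat\psi(I)^2\le K$.

Hypercontractivity (O'Donnell, 2014, Chapter 9) states that $\sum_I(p-1)^{|I|}\hat\psi(I)^2\le(\mathbb E_{\mathcal U}|\psi|^p)^{2/p}$ for $1\le p\le2$. Here the right side is at most $K^{2(p-1)}$. Taking $p-1=k/(k+2\ln K)$ yields
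$$\sum_{|I|=k}\hat\psi(I)^2\le\big(e(k+2\ln K)/k\big)^k.$$
Since $\binom dk\ge(d/k)^k$ and $2\ln K\le2b+5$, we get $\mathbb E_I\hat\psi(I)^2\le1/M$, where $M$ is the maximum in the theorem.

By Markov's inequality, all answers of the null run are valid for $I$, except with probability $q/(\tau^2M)$. The oracle gives null answers whenever they are valid. The output $h$ of the null run does not depend on $I$. By Parseval's identity for $h\mathbf 1_{B^c}$, its expected absolute correlation with $f$ is at most $\binom dk^{-1/2}\le0.2$. Thus $0.7\le0.2+q/(\tau^2M)$. ∎

### E.3 Proof of Theorem 5.3

**Upper bound.** The algorithm of Goldreich and Levin (1989) uses non-adaptive queries to a possibly randomized oracle. In time $\mathrm{poly}(d/\epsilon)$ it lists, with high probability, all parities with correlation at least $\epsilon$. Uniform examples then select the best of these or, if none is correlated, a random parity suffices. Theorem 5.3 of Medvedev et al. (2026) turns a non-adaptive query learner into an R-DS-PAC learner with polynomial overhead. Apply part 2 of Theorem 3.1 and rescale $\epsilon$.

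**Part 1.** Apply Theorem 5.2 with $k=\lfloor d/2\rfloor$, using $\binom dk\ge2^d/(d+1)$.

**Part 2.** The proof of Corollary 3.3 gives a polynomial-size learner that trains on $\mathcal U$ and has excess error at most $24\epsilon$. Train it on all but one row of an LPN instance, and accept if it predicts the remaining label. The advantage is at least $1/2-\eta-24\epsilon=(1-2\eta)/4$.

**Part 3.** Let $n=\lfloor d^\alpha/4\rfloor$, and identify $\mathcal X$ with $\mathbb F_2^d$. For large $d$, part 1 of Theorem 3.1 gives a design of polynomial cost and shift size $d-3n$ that $3\epsilon$-learns. Its training distributions give every point mass at most $2^{-3n}$.

Draw $(Q,A)$ from this design, points $x_1,\dots,x_m\sim Q$ and $x_0\sim\mathcal U$, and a uniform matrix $\Lambda\in\mathbb F_2^{n\times d}$. Let $G$ have rows $\Lambda x_i$. The leftover hash lemma (Håstad et al., 1999) says that a universal hash of a source of min-entropy $3n$ onto $n$ bits is within $2^{-n}$ of uniform, on average over the hash. So $G$ is within $(m+1)2^{-n}$ of a uniform matrix.

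Consider the circuit that stores $A$ and the points $x_i$. On input $(y_0,\dots,y_m)$, it trains $A$ on $(x_i,y_i)_{i\ge1}$ and accepts if the prediction at $x_0$ is $y_0$. It accepts a uniform vector with probability $1/2$.

On input $Gs+\xi$, the labels are those of the parity $\Lambda^{\top}s$ with noise $\eta$. This target is independent of $(Q,A)$ and of the points. So the average acceptance probability is at least $1-\eta-3\epsilon$. For each $G$, fix the stored values and coins that maximize the advantage. The resulting circuits have constant average advantage on a uniform $G$, which contradicts LPN with preprocessing. ∎
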